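# On-Line Multi-Robot Trajectory Planning in Valid Infrastructures: Reaching Vacant Goals in Time O(D + k)

Claude

*Autonomous unpublished manuscript*

## Abstract

Disc-shaped robots share a planar workspace and receive, at arbitrary times, tasks to move between designated endpoints. Čáp, Vokřínek and Kleiner showed that in a *valid infrastructure* the robots can plan one at a time, never revise a trajectory, and still complete every task. Their bound on the completion time is $(k+1)D$. Here $D$ bounds the length of every task, $k$ is the number of other pending tasks, and radius and speed are normalized to 1.

We give a token-passing method for the same setting that completes a task in time $O(D+k)$ if its goal is vacant when it is issued. In general the time is $O((c+1)D+k)$, where $c\le k$ is the length of the chain of robots that must vacate goals for one another. No clearance beyond validity is needed. The bound $O(D+k)$ is worst-case optimal, even for off-line planners. The hidden constant is absolute but very large, and the method uses a precomputation, depending on the map and on $D$, whose cost we do not bound.

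## 1 Introduction

Imagine two production halls joined by a long corridor in which robots cannot pass each other. Transport requests arrive alternately in the two halls. If every robot takes its earliest chance to cross, the corridor may carry one robot at a time, and each request then waits a full crossing for every request before it. The robots would do better to cross in convoys. We ask whether convoys can be formed in any valid infrastructure when each robot must commit to a trajectory without knowing the later requests.

Čáp, Vokřínek and Kleiner (2015) call an infrastructure valid if robots standing on endpoints never cut off the other endpoints from each other. They prove that their method COBRA completes all tasks in such an infrastructure. Their argument lets a robot wait until all others have stopped, which gives the bound $(k+1)D$. Ma et al. (2017) carried this argument over to pickup and delivery on graphs. Hirayama et al. (2026) use a similar one to prove delivery in finite time in constrained warehouses.

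The product bound reflects real behavior. Ma (2021) showed that on-line planners that choose earliest arrivals and never reroute need time $\Omega(m^2)$ for $m$ agents on a path of length $m$.

Faster schedules are known in off-line graph models. Yu and LaValle (2012) route interchangeable agents in time linear in the distance plus the number of agents. Drain (2018) obtains $O(\mathrm{diam}\cdot\log k+k)$ when neighboring robots may exchange their loads. Bentert et al. (2026) study the parameterized complexity of beating one-at-a-time routing.

Discs among obstacles raise a further difficulty: two robots can collide through a gap that neither can pass. Adler et al. (2015) handle this interference for well-separated unlabeled discs in a simple polygon by treating the components of the free space in a suitable order. Agarwal et al. (2022) approximate the total travel distance of labeled discs that have room to step aside at their starts and goals. We know of no earlier bound of order $D+k$ for labeled discs in all valid infrastructures, even off-line.

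This paper proves such a bound, on-line, for every task whose goal is vacant (Theorem 12). The assumptions on the infrastructure are those of COBRA. Tasks with occupied goals are completed too, with a bound that never exceeds COBRA's by more than a constant factor. If every robot has a spare endpoint of its own, the bound $O(D+k)$ holds for all tasks (Corollary 13).

The proof has two main parts. The first shows that two robots that are far apart along the free space can always get past each other, however close they come in the plane. The second is a convoy that a robot can join without changing anyone else's trajectory.

Several tools come from elsewhere. Staggering robots along shortest paths is a familiar idea (Yu and LaValle 2012), as is moving a waiting robot aside and back (Agarwal et al. 2022). We also use the independent transversals of Haxell (2001), sparse covers of planar graphs (Busch, LaFortune and Tirthapura 2014; Filtser 2024), and the sampling argument of Clarkson and Shor (1989).

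## 2 Problem Statement

An infrastructure consists of a compact workspace $\mathcal W\subset\mathbb R^2$ and a finite set $E$ of endpoints. The robots are holonomic discs of radius at most $r$, and each can move at any speed up to $v$. Touching is not a collision. Endpoints are at least $2r$ apart, and the robots start on distinct endpoints. We choose units so that $r=v=1$.

The *destination* of a robot is the goal of its latest task, or its initial endpoint if it has had no task. A task $s\to g$ may be issued at any time to an idle robot standing at $s$, provided that $g\in E$ is not the destination of any robot. The task is *pending* until the robot has reached $g$ to stay.

The robot must fix its whole trajectory when it receives the task. Idle robots do not move. The robots share a clock and a token, and we treat communication and computation as instantaneous.

For $S\subseteq E$, let $X_S$ be the set of points at distance at least 1 from $\mathbb R^2\setminus\mathcal W$ and at least 2 from every endpoint outside $S$. The infrastructure is *valid* if any two endpoints $s,g$ are joined by a path in $X_{s,g}$. We fix a number $D\ge2$, known to the robots, such that every task issued has such a path of length at most $D$.

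### Notation

Two numbers are attached to a task at the moment it is issued.

- Its *load* $k$ is the number of other pending tasks.
- Its *chain length* $c$ is the length of the longest sequence of distinct other robots in which the first stands on $g$ and each later one stands on the destination of the one before.

Every robot in such a sequence has a pending task, so $c\le k$. If $g$ is vacant, then $c=0$.

We write $X=X_\emptyset$. The length of a shortest path in $X$ between two points is $\rho(x,y)$, which may be infinite. A *component* of $X$ is a class of points at finite $\rho$-distance. Other distances are Euclidean unless specified. All constants in $O(\cdot)$ are absolute.

## 3 The Booking Method: General Scheme

Time is divided into rounds $[qT,(q+1)T)$, for $q=0,1,\dots$. A robot books its task into a future round and waits at its start until then.

**Definition 1.** A *round planner* of duration $T$ and capacity $m$ receives up to $m$ tasks, one at a time, no two of which share an endpoint. It answers each task $s\to g$ at once with a trajectory $[0,T]\to X_{s,g}$ from $s$ to $g$ of speed at most 1. Any two of its trajectories are at distance at least 2 at all times.

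Section 4 constructs a round planner with $T=O(D)$ and $m=\lceil D\rceil$. The token holds the bookings of all future rounds.

**Algorithm 1** (on receiving a task $s\to g$).

1. Acquire the token.
2. If a task starting at $g$ is booked in a future round, let $b$ be the latest such round. Otherwise let $b$ be the current round.
3. Let $q$ be the first round after $b$ with fewer than $m$ bookings.
4. Obtain a trajectory from the round planner of round $q$, and record the booking.
5. Release the token. Wait at $s$ until round $q$, follow the trajectory, and stay at $g$.

### Theoretical Analysis

**Proposition 2.** *Algorithm 1 supplies the planner of each round with tasks that share no endpoint, and no two robots ever collide.*

*Proof.* Fix an endpoint $e$. The robots that have $e$ as their destination do so one after another. To each such stay assign an interval of rounds. It runs from the round of the task into $e$ (or from round 0) through the round of the task out of $e$ (or forever). A robot stands on $e$, or carries out a task with endpoint $e$, only during one of its own intervals.

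The next task into $e$ is issued after the task out of $e$. By lines 2 and 3 it is booked in a later round. Hence the intervals are disjoint.

So the tasks of a round share no endpoint, and the remaining robots stand on distinct endpoints not used by these tasks. Definition 1 now excludes all collisions. ∎

**Proposition 3.** *A task with load $k$ and chain length $c$ is completed within time $(c+2+k/m)\,T$.*

*Proof.* Let the task $\tau_0$ be issued in round $q_0$ and booked in round $q$. Given $\tau_j$, consider the round $b$ computed when it was booked. If $b\le q_0$, stop. Otherwise $b$ is the round of a task $\tau_{j+1}$ that starts at the goal of $\tau_j$. The robot of $\tau_{j+1}$ is still standing there when $\tau_0$ is issued, so the sequence has at most $c+1$ tasks.

By line 3, every round in $(q_0,q]$ either contains one of these tasks or was already full. At most $k/m$ future rounds were full. Thus $q-q_0\le c+1+k/m$, and $\tau_0$ is completed by the end of round $q$. ∎

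## 4 Booking with a Station Roadmap

We first show how two robots pass each other. We then build a roadmap on which robots need only avoid adjacent vertices, and run convoys on it.

### Two Robots on Distant Geodesics

Every set $X_S$ has the form $\{x:\operatorname{dist}(x,\Omega)\ge1\}$. Here $\Omega$ consists of the complement of $\mathcal W$ and the closed unit discs about the endpoints outside $S$. Lemmas 4–6 are stated for $X$, but they use only this form and so hold for every $X_S$.

By a *geodesic* we mean a shortest path, parametrized by arc length, whose unit tangent is 1-Lipschitz. Any two points of a component are joined by one. If $\Omega$ is finite, shortest paths consist of segments and unit-circle arcs that meet tangentially. In general, take increasing finite subsets of $\Omega$ with dense union and pass to a limit by the Arzelà–Ascoli theorem. We write $|A|$ for the length of a geodesic $A$.

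Let $A,B$ be disjoint geodesics. The *leash* of a parameter pair $(a,b)$ is the segment from $A(a)$ to $B(b)$. Two pairs determine a closed curve $\Gamma$, made of their leashes and the parts of $A$ and $B$ between them. A point off $\Gamma$ is *odd* if $\Gamma$ has odd winding number around it. Homotopy invariance of the winding number gives:

(∗) *If the first pair is moved continuously to the second, the leash passes over every odd point outside $A\cup B$.*

**Lemma 4.** *Suppose that the first leash lies inside, and the second outside, all circles about a point $z$ with radii in an interval of positive length. Then one of these circles has an arc from $A$ to $B$ whose inner points are all odd.*

*Proof.* Consider only the parts of $A$ and $B$ in $\Gamma$. By Sard's theorem, one of the circles is crossed transversally by both. Each crosses it a finite, odd number of times, and along the circle the parity of the winding number changes at every crossing.

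Some maximal run of consecutive $B$-crossings has odd size. The two arcs that separate this run from the neighboring $A$-crossings have different parities, so one of them is odd. ∎

**Lemma 5 (packing).** *Let $N\subseteq X$ be a set of points at mutual $\rho$-distance at least 4, each of which starts a geodesic of length 1. Then a unit disc contains $O(1)$ points of $N$. Consequently, a geodesic spends length $O(1)$ in any disc of constant radius.*

*Proof.* The unit-speed curves of length 1 that start in a unit disc form a totally bounded set in the uniform norm. So if the disc contained too many points of $N$, two of them would start geodesics $A,B$ with $|A(a)-B(a)|\le0.01$ for all $a\in[0,1]$. These geodesics are disjoint, since their starts have $\rho$-distance at least 4.

Put $z=B(0)$. The bound on the tangent gives $|B(1)-z|\ge1/2$. Apply Lemma 4 to the pairs $(0,0)$ and $(1,1)$, with radii in $[0.2,0.3]$. The resulting arc has length less than 2, so it cannot lie in $X$. Hence there are an odd point $q$ on it and a point $p\in\Omega$ with $|p-q|<1$.

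Move $q$ toward $p$ by $0.05$, stopping if $p$ is reached. The moving point stays in the open unit disc about $p$, and its distance from $z$ stays in $[0.15,0.35]$. It therefore misses $\Gamma$ and remains odd. By (∗), its final position lies on the leash of some pair $(a,a)$. Then $|A(a)-p|<0.96$, contradicting $A(a)\in X$.

For the last assertion, take points at spacing 4 along the geodesic. ∎

A *lane* of a point $z$ is a geodesic from $z$ that ends when it first reaches distance 20 from $z$.

**Lemma 6 (passing).** *Let $B$ be a lane of $z$. Let $A$ be a geodesic with $\rho(A,B)\ge70$ whose ends are more than 22 from $z$. Two robots, moving back and forth along $A$ and $B$, can get from $(A(0),z)$ to $(A(|A|),z)$ in time $O((|A|+1)^3(|B|+1))$ while staying at distance at least 2.*

*Proof.* The robots are safe whenever an obstacle point lies on the leash, since each is at distance at least 1 from that point. We show that boundedly many obstacle points suffice for the whole maneuver.

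Let $Q=[0,|A|]\times[0,|B|]$. A *chase* is a path in $Q$ from the side $b=0$ to the side $b=|B|$ along which the leash is shorter than 3.

*Step 1: there is a set $\Pi\subseteq\Omega$ of at most $(|A|+1)^2$ points, at distances between 8 and 12 from $z$, such that in every chase the leash meets $\Pi$.*

Take a chase from $(a_0,0)$ to $(a_1,|B|)$. Its first leash is within 3 of $z$, and its last is within 3 of the end of $B$. Lemma 4, with radii in $[9,11]$, gives an odd arc from $A$ to $B$ of length at most $22\pi<70$. The arc is not contained in $X$, so one of its inner points $q$ is at distance less than 1 from some $p\in\Omega$. The segment $qp$ misses $A$, $B$ and both leashes. Hence $p$ is odd.

Changing $a_0$ and $a_1$ by at most 1 changes $\Gamma$ by two loops, one within 4 of $z$ and one within 4 of the end of $B$. Neither winds around $p$. By (∗), the leash therefore meets $p$ in every chase with the same values of $\lfloor a_0\rfloor$ and $\lfloor a_1\rfloor$. Choose one point $p$ for each pair of values that occurs.

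*Step 2: a safe set made of few pieces.*

Divide $Q$ into $O((|A|+1)(|B|+1))$ closed cells with sides at most $\eta=1/24$. Call a cell *safe* if the leash has length at least 2 throughout it. In any other cell, the leash is everywhere shorter than $2+2\eta$. Let $\Sigma$ be the union of the following *pieces*:

- the safe cells;
- for each other cell and each $p\in\Pi$, the set of pairs in that cell whose leash contains $p$, if this set is nonempty.

The leash has length at least 2 on $\Sigma$.

Consider a piece of the second kind. At one of its points both robots are within $1+2\eta$ of $p$. So throughout the cell they are within $1+3\eta=9/8$ of $p$, and in particular more than 1 from the ends of their geodesics.

Put $f(a)=|A(a)-p|$. We have $f\ge1$ and $|f'|\le1$. Moreover $f'$ is Lipschitz, with $f''\le 1/f+1\le2$ almost everywhere. Hence in the cell
$$1\le f\bigl(a-f'(a)/2\bigr)\le f(a)-f'(a)^2/4,$$
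so $f'(a)^2\le1/2$. Thus $A$ never moves radially with respect to $p$ there. Its polar angle about $p$ is strictly monotone and varies by at most $\eta$. The same holds for $B$.

The piece is the set where these two angles differ by $\pi$. It is therefore a point or a compact arc that is monotone in both coordinates. So any two points of a piece, of either kind, can be joined within that piece in time $2\eta$.

*Step 3: crossing $Q$.*

If a compact subset of a rectangle has no connected subset meeting both vertical sides, then its complement contains a path joining the horizontal sides. Such a path in $Q\setminus\Sigma$ would be a chase whose leash misses $\Pi$, contrary to Step 1. Hence a chain of distinct pieces joins the side $a=0$ to the side $a=|A|$.

Motion along these two sides is safe, because the ends of $A$ are more than 2 from $B$. Go from $(0,0)$ along the first side to the chain, follow the chain, and go along the other side to $(|A|,0)$. Counting the pieces gives the time bound. ∎

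### Station Roadmap

**Stations.** Let $K$ be a sufficiently large constant divisible by 4. Call a component of $X$ *large* if its $\rho$-diameter exceeds $2K$. Every point of a large component starts a geodesic of length $K$. By Lemma 5, it has a lane of length at most $K$.

Choose a maximal set of points in the large components with mutual $\rho$-distances at least $3K$. It is finite by Lemma 5. From each chosen point take a geodesic of length $K$, and mark on it a group of $K/4$ candidates at spacing 4.

All candidates have mutual $\rho$-distance at least 4. By Lemma 5, each is within distance 50 of at most $\Delta$ others, where $\Delta\ge1$ does not depend on $K$.

Haxell (2001) proved that if the vertices of a graph of maximum degree at most $\Delta$ are partitioned into classes of size at least $2\Delta$, then some independent set meets every class. So for $K\ge8\Delta$ we can select one candidate from each group with mutual distances greater than 50. These are the *stations*.

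Every point of a large component is within $\rho$-distance $4K$ of a station. A disc of constant radius contains $O(1)$ stations. Fix a lane for each station.

**A planar graph $H$.** For each pair of stations with $\rho\le9K$, including equal pairs, take a geodesic. Replace these geodesics by inscribed polygonal paths, so fine that two of them meet only if their geodesics do. Their union is a finite plane graph $H_0$, in which we count the stations as vertices.

Assign each vertex to its nearest station along $H_0$, breaking ties by a fixed order. The *territory* of a station is then connected, and its vertices are within $9K$ of the station along $H_0$. Contracting the territories gives a planar graph $H$ on the stations. It has two properties.

1. *Adjacent stations have $\rho$-distance $O(1)$.* They are joined in $H_0$ by a path of length at most $27K$. This path meets $O(1)$ of the polygonal paths, and the corresponding geodesics have a connected union.
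2. *For any two stations, $\operatorname{dist}_H=O(\rho)$.* Sample a geodesic at spacing $K$ and move each sample to a station within $\rho$-distance $4K$. Consecutive stations are joined by one of the polygonal paths, which visits $O(1)$ territories.

**The roadmap $G$.** Fix a constant $\Lambda\ge2K+140$ that bounds the $\rho$-distance of stations adjacent in $H$. Two stations are adjacent in $G$ if their $\rho$-distance is at most $\Lambda$. Then $H\subseteq G$ and $\operatorname{dist}_H=O(\operatorname{dist}_G)$.

The roadmap avoids all endpoints. A robot must therefore leave it near its start and its goal, and it may have to pass these two places several times.

**Lemma 7.** *There is a constant $\lambda$ with the following property. Call a path a* link *of the task $s\to g$ if it lies in $X_{s,g}$, has length at most $\lambda$, comes within 2 of $s$ or $g$, and has each end at $s$, at $g$ or at a station. Then $s$ and $g$ are joined by a walk of $O(D)$ links and edges of $G$.*

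*Proof.* Take a geodesic $P$ from $s$ to $g$ in $X_{s,g}$. Call a point of $P$ *bad* if it is not in a large component of $X$. A point of $P$ outside $X$ is within 2 of $s$ or $g$. From a bad point in $X$, follow $P$ until it leaves $X$. This shows that every bad point is within $2K+2$ of $s$ or $g$.

By Lemma 5 for $X_{s,g}$, the path $P$ spends length $O(1)$ in these two discs. So it can be cut, at points that are not bad, into $O(D)$ parts of length $O(1)$. Extend each part at its cut ends to stations, by paths in $X$ of length at most $4K$, using one station for each cut. The parts that are not contained in $X$ become links. The others join stations at $G$-distance $O(1)$. ∎

A *schedule* for $s\to g$ gives a *place* for each integer time, namely $s$, $g$ or a station. In each step the robot rests, crosses an edge of $G$, or follows a link of its task. It is *parked* if it rests at $s$ or $g$. Its places *in a step* are those at the two ends of the step.

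Two schedules *conflict* in a step in which neither robot is parked if

- **(i)** a station of one equals or is adjacent to a station of the other, or
- **(ii)** one robot follows a link, and a place of one is within $2\lambda+2$ of a place of the other.

**Proposition 8.** *Every schedule for $s\to g$ can be converted, without reference to other schedules, into a trajectory in $X_{s,g}$, with all steps taking the same constant time. If two tasks share no endpoint and their schedules never conflict, their trajectories stay at distance at least 2.*

*Proof.* For each directed edge $uw$ of $G$ fix a geodesic $A$. Call a station $z$ *foreign* to the edge if it is neither equal nor adjacent to $u$ or $w$. The $\rho$-distance from $A$ to the lane of $z$ is then at least $\Lambda/2-K\ge70$.

The closed discs of radius 22 about the stations are more than 6 apart. So $A$ can be cut into $O(1)$ parts, each of which meets at most one foreign disc and has its ends outside all foreign discs. Apply Lemma 6 to each part that meets such a disc. This gives a *script* of duration $O(1)$ in which one robot crosses $A$, while robots at the foreign stations within 22 of $A$ move along their lanes and return.

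Color the directed edges with $O(1)$ colors so that edges of one color start more than $2\Lambda+50$ apart. Their geodesics are then more than 50 apart, and the disc of a station meets at most one of them.

A step consists of one phase for each color, followed by a phase of duration $\lambda$ in which links are followed and all other robots stand still. In the phase of a color, robots behave as follows.

- A robot that must cross an edge of this color follows the script of the edge.
- Any other robot at a station performs that station's part in a script of this color, if it has one. It does so *whether or not anyone is crossing the edge*.
- All remaining robots stand still.

Thus a robot's motion depends only on its own schedule.

A robot standing on an endpoint of its task is avoided by the other trajectory. In the link phase each robot is within $\lambda$ of one of its places, so the absence of conflicts keeps the robots apart. In a color phase, two crossing robots use different edges by (i), so they are far apart. Two robots at different stations stay within 20 of those stations.

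Finally, suppose that one robot crosses $A$ while the other is at a station $z$. By (i), $z$ is foreign. If $z$ is within 22 of $A$, the script keeps the robots apart. Otherwise the whole lane of $z$ is more than 2 from $A$. ∎

### Clusters and Itineraries

Put $\gamma=4\lambda+\Lambda+6$.

**Lemma 9.** *There is a constant $\beta\ge1$ such that for every $R\ge1$ there are $O(1)$ families of sets of stations, called* clusters of scale $R$*, with these properties:*

1. *Each cluster induces a connected subgraph of $G$ of diameter at most $\beta R$.*
2. *Any two stations at $G$-distance at most $R$ lie in a common cluster.*
3. *Distinct clusters of one family are more than $\gamma$ apart in the plane.*

*Proof.* We use the planar case of Theorem 1 of Filtser (2024). It gives constants $\beta_0,\chi$ such that, for every planar graph and every $L>0$, there are $\chi$ partitions of the vertices with the following properties. Each part induces a subgraph of diameter at most $L$, and every ball of radius $L/\beta_0$ lies in a part of one of the partitions.

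Apply this to the components of $H$, with $L$ a large multiple of $R$. This gives properties 1 and 2. It remains to split each partition into $O(1)$ families.

Represent each part by the subgraph of $H_0$ induced by its territories. These are disjoint connected plane sets. Each lies within $18K$ of its stations, so a unit disc meets $O(1)$ of them.

Take any $N$ of these sets, and suppose that $J$ pairs of them are within distance $\gamma$. Join each such pair by a shortest segment. A segment meets $O(1)$ sets and $O(1)$ other segments. So we can keep a constant fraction of the segments that are pairwise disjoint.

Now keep each set independently with probability $1/2$. With probability bounded below by a positive constant, the two sets of a given segment are kept and all other sets that it meets are discarded. These segments form a simple planar graph once the kept sets are contracted, so there are at most $3N$ of them. Taking expectations gives $J=O(N)$.

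Hence every subgraph of the graph of close pairs has a vertex of degree $O(1)$, and greedy coloring gives the families. ∎

We now give every task $s\to g$ an *itinerary*. Take the walk of Lemma 7, and let $D'=O(D)$, with $D'\ge1$, bound the number of its edges for all tasks. Let $Y$ be the set of stations at the ends of its links. They lie within $\lambda+2$ of $s$ or $g$, so $|Y|=O(1)$.

Among the scales $R=D'(\beta+2)^j$ with $0\le j\le|Y|^2$, choose one for which no two stations of $Y$ have $G$-distance in $(R,(\beta+2)R]$. Being within $G$-distance $R$ is then an equivalence relation on $Y$.

Form a graph whose nodes are $s$, $g$ and the equivalence classes, and whose edges are the links of the walk. A stretch of the walk between two links begins and ends in the same class. So this graph has a simple path from $s$ to $g$.

Let $e_0,\dots,e_p$ be the links on this path, where $p=O(1)$. For $1\le j\le p$, the end $x_j$ of $e_{j-1}$ and the start $y_j$ of $e_j$ are in the same class. Choose a cluster $U_j$ of scale $R$ that contains both.

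*Leg $j$* consists of following $e_{j-1}$, traveling from $x_j$ to $y_j$ within $U_j$, and following $e_j$. Its two *berths* are the start of $e_{j-1}$ and the end of $e_j$. A berth is $s$, $g$, or a station in a class other than that of $x_j$. In the last case its $G$-distance from $x_j$ exceeds $(\beta+2)R$. Hence:

(∗∗) *A berth of leg $j$ neither belongs to $U_j$ nor is adjacent to a station of $U_j$.*

The *type* of the task consists of $R$, $p$ and the families of $U_1,\dots,U_p$. There are $O(1)$ types, and always $R=O(D)$.

### Convoys

Within a cluster, robots file through a hub, line up on a shortest path behind it, and file out again. Each robot holds a numbered seat in this procession.

**Lemma 10.** *Let $U$ be a cluster of scale $R$, and let $M\ge1$. For all $x,y\in U$ and each seat in $\{1,\dots,M\}$ there is a* ride*: a walk from $x$ to $y$ in $G[U]$ that crosses one edge per step, at prescribed times between 1 and $O(R+M)$. The rides have these properties:*

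- **(a)** *Given $x,y$ and another ride, only $O(1)$ seats put the two rides on equal or adjacent stations at times differing by at most 1.*
- **(b)** *Given $x,y$, a station and a time, only $O(1)$ seats put the ride on that station at that time.*
- **(c)** *A ride visits each station $O(1)$ times.*

*Proof.* Let $\delta$ be the distance in $G[U]$, and let $\ell$ be half its diameter, rounded down. Take a shortest path $P(-\ell),\dots,P(\ell)$ in $G[U]$, and call $h=P(0)$ the hub.

The *approach* of $x\in U$ follows a shortest path toward $h$ until it is first within $\delta$-distance 1 of $P$. Unless it is already on $P$, it then steps onto $P$. Let $P(u)$ be the station so reached. From there the approach follows $P$ to $h$. The *side* of $x$ is $\sigma=1$ if $u\ge0$, and $\sigma=-1$ otherwise.

By the triangle inequality, at any station $z$ of the approach the number of remaining edges lies between $\delta(z,h)$ and $\delta(z,h)+2$.

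For $j\le0$, let $L_x(j)$ be the station of the approach with $|j|$ edges remaining, as far as it exists. For $0\le j\le\ell$, let $L_x(j)=P(-\sigma j)$. We claim that if $x$ and $x'$ have the same side, then
$$\delta\bigl(L_x(j),L_{x'}(j')\bigr)\le1\quad\Longrightarrow\quad|j-j'|\le3.\tag{1}$$
For $j,j'\le0$, compare the distances to $h$. For $j,j'\ge0$, use that $P$ is a shortest path. If $j<0\le j'$, then $L_x(j)$ is within distance 1 of $P$. It is therefore either $P(\sigma|j|)$ or a neighbor of $P(\sigma(|j|-1))$. In both cases $|j|+j'\le3$. This proves (1).

For each pair of sides $(\sigma,\sigma')$ we define a *run* with positions $i=0,\dots,\ell$. It serves robots going from a station $x$ of side $\sigma$ to a station $y$ of side $\sigma'$. On the clock of the run, the robot in position $i$ moves in three stages.

1. It starts at $x$ and is at $L_x(t+i)$ at times $t\le0$. At time 0 it is at $P(-\sigma i)$.
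2. If $\sigma'\ne\sigma$, it is at $P(-\sigma(i-t))$ for $0\le t\le\ell$; put $t^*=\ell$ and $i^*=\ell-i$. If $\sigma'=\sigma$, this stage is omitted; put $t^*=0$ and $i^*=i$. In both cases the robot is at $L_y(i^*)$ at time $t^*$.
3. From time $t^*$ on it is at $L_y(i^*-(t-t^*))$, until it reaches the start $y$ of that approach.

Two integer times that differ by at most 1 lie in a common stage. Suppose that the robots in positions $i,i'$ of one run are on equal or adjacent stations at such times. Then $|i-i'|\le4$. This follows from (1) in stages 1 and 3, and from $P$ being a shortest path in stage 2.

A run lasts $O(\ell+1)$ steps. A *block* consists of the four runs, one after another. Schedule $\lceil M/(\ell+1)\rceil$ blocks, leaving two steps between consecutive runs. This takes time $O(R+M)$.

A seat is a block together with a position, and a robot uses the run for its own sides. We have just proved (a). Properties (b) and (c) follow stage by stage, because $P$ is injective and, by (1), $L_x$ takes each value at most four times. ∎

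### Theoretical Analysis

**Proposition 11.** *Every valid infrastructure has a round planner of capacity $m=\lceil D\rceil$ and duration $O(D)$.*

*Proof.* By Proposition 8 it suffices to produce, on-line, conflict-free schedules of $O(D)$ steps.

Give each arriving task a *shift*. This is the least positive integer not given to an earlier task of the round that has an endpoint within $\gamma$ of one of its own. Endpoints are at least 2 apart and are not shared, so $O(1)$ shifts suffice.

The round consists of one slot for each combination of a type and a shift. A robot is parked outside its own slot, so only tasks in the same slot can conflict.

If $p=0$, the slot is a single step, in which the robot follows $e_0$. Otherwise let $M$ be a sufficiently large constant multiple of $m$. The slot then has one period of $O(R+M)=O(D)$ steps for each leg. In period $j$ the robot

1. rests at the first berth of leg $j$;
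2. follows $e_{j-1}$ in the step just before its ride;
3. rides from $x_j$ to $y_j$ in $U_j$, in a seat chosen below;
4. follows $e_j$ in the next step, and rests at the second berth.

Between periods $j$ and $j+1$ there is one step, in which the robot goes back along $e_j$. This brings it to the first berth of leg $j+1$.

Consider two tasks in one slot. The ends of the links of one are more than $\gamma-2\lambda-4=2\lambda+\Lambda+2$ from the ends of the links of the other. So a conflict can occur only within a period, and it must involve a station of a ride. Fix a period and the schedule of the earlier task. We count the seats that it excludes for the later task.

*Conflicts of kind (i).* The two clusters belong to one family. They are therefore equal or more than $\gamma$ apart. A berth lies within $\lambda$ of its own cluster. Together with (∗∗), this shows that a berth is neither equal nor adjacent to any station of either cluster. So the conflict is between two rides in the same cluster. By (a), it excludes $O(1)$ seats.

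*Conflicts of kind (ii).* One robot follows a link while the ride of the other is at one of the $O(1)$ stations within $2\lambda+2$ of an end of that link. Each robot follows two links in the period.

- If the link belongs to the earlier task, then $O(1)$ pairs of a station and a time are forbidden to the later ride. By (b), they exclude $O(1)$ seats.
- If the link belongs to the later task, then by (c) the earlier ride is near it at $O(1)$ times. This forbids $O(1)$ times for the start or the end of the later ride. By (b), these again exclude $O(1)$ seats.

There are fewer than $m$ earlier tasks, so some seat is available in every period. The round has $O(1)$ slots of $O(D)$ steps each. ∎

We state the result in the original units.

**Theorem 12.** *There is an absolute constant $C$ with the following property. Let robots operate in a valid infrastructure, with all tasks of length at most $D$ in the sense of Section 2. Let them use Algorithm 1 with the planner of Proposition 11. Then all tasks are carried out without collision, and no trajectory is ever revised. A task with load $k$ and chain length $c$ is completed within time*
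$$C\,\frac{(c+1)D+kr}{v}$$
*of being issued. In particular, a task whose goal is vacant when it is issued is completed within time $C(D+kr)/v$.*

*Proof.* Apply Propositions 2 and 3 with $T=O(D)$ and $m=\lceil D\rceil$, and restore the units. ∎

Since $c\le k$ and $D\ge2r$, the bound is always $O((k+1)D/v)$. Spare endpoints, similar to the non-task endpoints of Ma et al. (2017), remove the dependence on $c$.

**Corollary 13.** *Suppose in addition that every robot has a spare endpoint of its own, which is never a goal and on which no other robot starts. Suppose also that $D$ bounds the path lengths between all pairs of endpoints. Then a variant of Algorithm 1 completes every task within time $O((D+kr)/v)$.*

*Proof.* Split each task into a move to the spare endpoint and a move from there to the goal. If the robot is already on its spare endpoint, the first half is a dummy booking. Book the first half in the first future round that is not full. Book the second half, at the same moment, in the first round after that one that is not full.

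The rounds of the first halves are nondecreasing in the order of issue. So the previous occupant of a goal leaves it in a round before the second half, and the proof of Proposition 2 applies. At most $2k/m$ full rounds are skipped, so the task takes time at most $(3+2k/m)T$. ∎

### Complexity

The stations, scripts, clusters, itineraries and rides depend only on the infrastructure and on $D$. So does the finite table that lists the $O(1)$ seats excluded by a given seat of a given task for another task. We do not bound the cost of computing these data.

Once they are available, a booking takes $O(k+1)$ operations and table look-ups. The token holds at most $k$ future bookings, and each excludes $O(1)$ shifts and seats. The resulting trajectory is specified by the task and $O(1)$ integers: its round, its shift and its seats.

## 5 Lower Bound

We again take $r=v=1$.

**Proposition 14.** *There is a constant $C_1$ with the following property. For all $k\ge0$ and $D\ge C_1\sqrt{k+1}$, there is a valid infrastructure in which all pairs of endpoints have paths of length at most $D$, together with $k+1$ tasks issued at time 0 with vacant goals. Robots of radius 1 and top speed 1 need time at least $\max(D/2,\,k+1)$ to complete these tasks, whatever the planner.*

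*Proof.* Take two square rooms of side $O(\sqrt{k+1})$. Put $k+1$ endpoints in each, on a grid of spacing 6 and at distance at least 6 from the walls. Join the rooms by a straight corridor of width 3 and length $D/2$. Paths that run midway between the grid lines show that the infrastructure is valid, with path lengths at most $D$.

Send the robots on the endpoints of one room to those of the other. Each must travel at least $D/2$. In the middle of the corridor the centers are confined to a strip of width 1. A unit square of this strip holds at most one center at a time, and every center spends at least one time unit in it. ∎

The restriction on $D$ loses little. If all endpoints are within distance $D$ of one another, there are only $O(D^2)$ of them.

## 6 Conclusion

In a valid infrastructure, robots that plan once and one at a time can reach every vacant goal in time $O(D+k)$. The earlier guarantee was $(k+1)D$, and the new order is optimal in the worst case. The result is asymptotic: the constants are far too large for direct use, and we have run no experiments.

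Two questions remain open. We do not know whether the term $cD$ can be removed without spare endpoints. We also do not know whether the common bound $D$ can be replaced by the length of each individual task.
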